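# Prescribing the gap closed by rounds of MIR, two-step MIR and stronger tableau cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Günlük and Goycoolea observed that several rounds of MIR and two-step MIR tableau cuts can give a worse bound than the same number of rounds of MIR cuts alone. We determine how large this effect can be when cuts are computed in exact arithmetic from the optimal basis only. For every ε > 0 we give a program with two binary and two continuous variables that is solved by two rounds of MIR cuts. If two-step MIR cuts are added as well, no number of rounds closes more than an ε fraction of its gap.

We then consider nested classes of tableau cuts that imply the MIR cuts and treat independent blocks separately. We assume that each class yields a supporting inequality of some corner polyhedron that its predecessor misses. Up to an arbitrarily small error, the gap closed in the first K rounds obeys only two restrictions: it is monotone in the number of rounds, and in the first round it is monotone in the class. For single-row classes, every strictly monotone rational table of values is attained exactly, and all later rounds together add at most ε.

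**Keywords:** integer programming, mixed integer rounding, tableau cuts, basis sequences

## 1 Introduction

General-purpose cutting planes are usually added in *rounds* [1]: one solves the linear relaxation, derives cuts from the rows of the optimal tableau, and reoptimizes. Consider a row

$$\sum_{j\in J}c_jv_j+\sum_{i\in I}a_ix_i=b,$$

where $v$ is continuous, $x$ is integral, and the nonbasic variables are non-negative. Write $\hat a=a-\lfloor a\rfloor$. The mixed integer rounding (MIR) cut of the row, which is Gomory's mixed integer cut [7], is

$$\sum_{j\in J}\max\{c_j,0\}v_j+\sum_{i\in I}\big(\hat b\lfloor a_i\rfloor+\min\{\hat b,\hat a_i\}\big)x_i\ \ge\ \hat b\lceil b\rceil. \tag{1}$$

Let $\alpha>0$ and $\tau=\lceil\hat b/\alpha\rceil$ satisfy $1/\alpha\ge\tau>\hat b/\alpha$. Put $\rho=\hat b-(\tau-1)\alpha$, $k_i=\lfloor\hat a_i/\alpha\rfloor$ and $l_i=\lceil\hat a_i/\alpha\rceil$. The two-step MIR cut of Dash and Günlük [5] is

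$$\sum_{j\in J}\max\{c_j,0\}v_j+\sum_{i\in I}\big(\rho\tau\lfloor a_i\rfloor+\min\{\rho\tau,\ k_i\rho+\hat a_i-k_i\alpha,\ l_i\rho\}\big)x_i\ \ge\ \rho\tau\lceil b\rceil. \tag{2}$$

Both are *group cuts*: they are valid for the row even when the basic variable may be any integer.

Dash, Günlük and Goycoolea [6, Section 3.5] pointed out a difficulty in comparing two classes of cuts over several rounds. The larger class gives at least as good a bound after one round, but it leads to a different basis, whose cuts may be worse. On the MIPLIB instance *rout*, MIR cuts alone are ahead of MIR and two-step MIR cuts in rounds two to five. On Atamtürk's instances they found an effect in the other direction: about five rounds of MIR cuts are needed to match one round of the larger class.

In this paper we show that neither effect has any limit. Fix a chain of classes, each stronger than the previous one in the sense of Section 1.1. Let $g_{jk}$ be the fraction of the integrality gap closed by $k$ rounds of the $j$th class. When all classes start from the same basis,

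$$g_{j1}\le g_{j2}\le\cdots\le g_{jK}\quad\text{for all } j,\qquad\qquad g_{11}\le g_{21}\le\cdots\le g_{m1}. \tag{3}$$

Our main result, Theorem 10, is that every table with entries in $[0,1]$ satisfying (3) is attained by some mixed integer program, up to an arbitrarily small error. The number of variables depends only on the classes. The theorem covers MIR cuts, two-step MIR cuts with any bound on $\tau$, all group cuts, and Gomory's entire corner polyhedron [8]. For single-row classes, strictly monotone rational tables are attained exactly, and each class stays within ε of its last entry forever.

It is classical that a cutting plane method can fail to terminate; see White's example in [12], and [4, 11]. The stalling mechanism in Lemma 3 is modelled on the examples of White and of Cook, Kannan and Schrijver [4]. We use it as a tool for comparing methods on a common instance.

The closest earlier example that we know of is due to Basu, Conforti, Di Summa and Jiang [3, Remark 19]. Their algorithm for planar integer programs can fail to converge when its cut is replaced by a "best" split cut. Shah, Dey and Molinaro [13] show that one extra cut can make a strong branching tree exponentially larger. Turner, Koch, Serrano and Winkler [14] construct instances, together with lists of cuts, that defeat any given finite grid of cut selection weights. Lee [10] separates fixed from adaptive lexicographic orders in Gomory's method by an exponential factor, and practical difficulties in comparing cut families are discussed in [2].

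These results concern particular algorithms or selection rules. We are not aware of an earlier description of the possible joint behavior of classes of cuts. The form of our theorem is suggested by the result of Greenbaum, Pták and Strakoš [9] that GMRES can have any nonincreasing convergence curve.

The four-variable instance is given in Section 2. Section 3 develops the tools for controlling basis sequences, and Section 4 proves the main theorem. In Section 5 we apply it to two-step MIR cuts and to the list cuts of [6].

### 1.1 Comparing classes of tableau cuts

Our programs are feasible, bounded, rational maximization problems in inequality form. In dimension $n$, a *basis* is a set of $n$ linearly independent constraints, which may include bounds and earlier cuts. It is *optimal* if its basic solution is feasible and the objective is a non-negative combination of its outer normals.

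The slacks of these $n$ constraints are the nonbasic variables. The slack of an integral bound on an integer variable is treated as integral, and all other slacks as continuous.

A basis defines a cone $C$. The convex hull $C_I$ of the mixed integer points of $C$ is the *corner polyhedron*. It is full-dimensional and has the same recession cone as $C$. Let $\mathrm{MIR}(C)$ be the set of points of $C$ that satisfy the MIR cuts of all fractional basic integer variables.

A *rule* $R$ assigns to every such cone a rational polyhedron with
$$C_I\subseteq R(C)\subseteq \mathrm{MIR}(C),$$
and treats independent blocks separately:

- **(L1)** $R(C\times C')=R(C)\times R(C')$.
- **(L2)** If $C'=\{(x,h):x\in C,\ h\le\ell(x)\}$ with $h$ continuous and $\ell$ affine, then $R(C')=\{(x,h):x\in R(C),\ h\le \ell(x)\}$.

A *round* of $R$ picks an optimal basis and adds the facets of $R(C)$ that are not constraints of $C$. Cuts are never deleted. The rule is *single-row* if each cut that it adds is a group cut of one tableau row.

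**Example 1** *Let $T_1=\mathrm{MIR}$. For $d\ge2$, let $T_d$ also use the cuts (2) of each fractional row and of its negative. Here $\alpha$ ranges over the valid parameters with $\tau\le d$ that have the form $\hat a_i/t$ or $1/t$ for a positive integer $t$. These include the candidates in the separation algorithm of [6, Lemma 7].*

*Let $G$ use all group cuts of all fractional rows, and let $\mathrm{Cor}(C)=C_I$. All of these are rules, and all except $\mathrm{Cor}$ are single-row.*

We write $R\prec R'$ if $R'(C)\subseteq R(C)$ for every $C$, and there are a cone $C$ and a rational affine function $r$ with

$$\max_{C_I}r=\max_{R'(C)}r=0<\max_{R(C)}r. \tag{4}$$

Condition (4) holds, for example, when $R'$ finds a facet of some corner polyhedron that $R$ misses. The relation $\prec$ is transitive.

We first recall why single-row rules can differ only on rows with integral nonbasic variables.

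**Lemma 2** *Let an integer variable have the row $p=f+s^+-s^-$, where $0<f<1$ and $s^+,s^-$ are non-negative combinations of disjoint sets of continuous nonbasic variables. Its MIR cut is*
$$s^+\ge(1-f)p.$$
*Together with non-negativity, this cut implies every group cut of the row.*

**Proof.** Inequality (1) reads $s^-+fp\ge f$. By the row equation, it is equivalent both to the stated cut and to $s^+/(1-f)+s^-/f\ge1$.

The last inequality and non-negativity define a polyhedron whose vertices lie on coordinate axes and have $p\in\{0,1\}$. Every coordinate direction is a recession direction of the convex hull of the solutions of the row. The polyhedron therefore equals this hull. ∎

The last form of the cut also shows that it is unchanged if $p$ is negated or shifted by an integer.

**Lemma 3** *Let $p,q$ be integer variables, let $t$ be an affine function, and let $\beta>0$ and $1/2<f<1$. Suppose that a basis contains $t\le\beta p$ and $t\le\beta q$, with continuous slacks. Suppose also that $S=2f-p-q$ is a non-negative combination of other continuous nonbasic variables. Then the MIR cuts of $p$ and $q$ are*
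$$t\le(2f-1)\beta p,\qquad t\le(2f-1)\beta q,$$
*and on the cone they imply all group cuts of these two rows.*

**Proof.** Let $s_1=\beta p-t$ and $s_2=\beta q-t$. The row of $p$ is
$$p=f+\frac{s_1-s_2}{2\beta}-\frac S2.$$
Lemma 2 gives the cut $s_1\ge2\beta(1-f)p$, which is the first inequality. The second follows by symmetry. ∎

**Lemma 4** *We have $T_{d-1}\prec T_d\prec G\prec\mathrm{Cor}$ for all $d\ge2$.*

**Proof.** The inclusions are clear. Put $\rho=1/(2d+2)$ and $\beta=(2d-1)\rho$, and let
$$C=\{(z,u,v):\ z+2\rho u+v\ge\beta,\ \ u,v\ge0\},$$
with $z$ and $u$ integral. The parameter $\alpha=2\rho$ has $\tau=d$ and gives the cut
$$d\rho z+\rho u+v\ge d\rho. \tag{5}$$
This cut is tight at the points $(1,0,0)$, $(0,d,0)$ and $(0,d-1,\rho)$ of $C$, so it is a facet of $C_I$. If it were valid for $T_{d-1}(C)$, it would be one of the inequalities defining $T_{d-1}(C)$.

It is neither a constraint of $C$ nor the MIR cut $\beta z+2\rho u+v\ge\beta$. A cut from the negated row, written in $(z,u,v)$ with coefficient 1 on $v$, has right-hand side $\beta\neq d\rho$. Finally, suppose that (5) is a cut (2) of the row itself, with parameters $\rho'$ and $\tau'<d$. Then $\rho'\tau'=d\rho$, so $\rho'>\rho$. The coefficient of $u$ is then at least $\min\{\rho',2\rho\}>\rho$, a contradiction.

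Thus $T_{d-1}\prec T_d$. As $G(C)\subseteq T_{d+1}(C)$ for all $C$, we also have $T_d\prec G$.

For the last relation, take the cone $t\le p$, $t\le q$, $p+q\le3/2$, with $p,q$ integral. The maximum of $t$ over $C_I$ is 0. By Lemma 3, $G(C)$ contains the point $p=q=3/4$, $t=3/8$. ∎

## 2 An instance with two binary variables

Let $N\ge10$ be an integer, and abbreviate $r=2-2z-u-v$. Consider the problem of maximizing $h$ subject to $z,u\in\{0,1\}$, $v\ge0$, $h\ge-1$ and

$$10z+4u+v\ge5,\qquad 12z+8u+4v\le13, \tag{6}$$
$$h\le N+10r+z,\qquad h\le N+10r+u, \tag{7}$$
$$h\le5N(9-9z-4u-5v). \tag{8}$$

**Theorem 5** *This program has optimal value 0 and LP bound $N+10$.*

*a. With MIR cuts, the bound is $N+31/5$ after one round. After two rounds it is 0, and every optimal vertex is integral.*

*b. With $T_d$ for any $d\ge2$, or with $G$, the bound after $k\ge1$ rounds is $N+\frac58\,4^{1-k}$. The same holds if one uses MIR cuts throughout and adds the single two-step MIR cut $r\le0$ in the first round.*

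*In both cases, every linear program from which cuts are derived has a unique optimal solution and a unique optimal basis.*

**Proof.** Let $s$ be the slack of the first constraint in (6). The second constraint in (7) reads
$$h\le N+10-u-8v-2s.$$
The point $(z,u,v,h)=(1/2,0,0,N+10)$ has $u=v=s=0$ and satisfies all remaining constraints strictly. It is therefore the unique optimum, and its basis is unique. The only fractional row is
$$z+\tfrac25u+\tfrac1{10}v-\tfrac1{10}s=\tfrac12.$$
Its MIR cut is $5z+4u+v\ge5$. Its two-step MIR cut with $\alpha=2/5$ is $2z+u+v\ge2$, that is, $r\le0$.

(a) Let $s'$ be the slack of the MIR cut, and let $\bar u=1-u$. The first constraint in (7) reads
$$h\le N+\tfrac15\,(31-26\bar u-31v-19s').$$
The point $(1/5,1,0,N+31/5)$ has $\bar u=v=s'=0$ and satisfies all remaining constraints strictly. Again the optimum and the basis are unique. The fractional row is
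$$z-\tfrac45\bar u+\tfrac15v-\tfrac15s'=\tfrac15,$$
and its MIR cut is $z+v\ge1$.

We have $9z+4u+5v-9=s'+4(z+v-1)$, so (8) now gives $h\le0$. Equality requires both cuts to be tight, which means $u=v=1-z$. The ends $(1,0,0)$ and $(0,1,1)$ of this segment are integral, and they are feasible with $h=0$.

(b) Put $t=h-N-10r$. The constraints (7) become $t\le z$ and $t\le u$, and the second constraint in (6) becomes $z+u\le5/4+r$.

Assume inductively that all cuts added after the first round have the form $t\le\beta'z$ or $t\le\beta'u$. Assume also that the smallest coefficient present in a constraint of either form is the same number $\beta\in(0,1]$. Since $r\le0$,
$$h=N+10r+t\le N+5\beta/8,$$
with equality only at $(z,u,v)=(5/8,5/8,1/8)$. We check that the other constraints are slack at this point.

The right-hand side of (8) is $5N/4>N+5/8$. The bounds, the first constraint in (6) and the constraints with $\beta'>\beta$ are clearly slack. For the cuts of the first round, note that
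$$(\tfrac58,\tfrac58,\tfrac18)=\tfrac58(1,0,0)+\tfrac14(0,2,0)+\tfrac18(0,1,1).$$
The three points on the right are affinely independent solutions of the first tableau row, and they have $r=0$. Every group cut of that row other than $r\le0$ therefore holds strictly.

Exactly four constraints are tight, so the basis is unique. The quantity $5/4-z-u$ is a positive combination of the slacks of $r\le0$ and of the second constraint in (6). Lemma 3 applies with $f=5/8$, and the next round replaces $\beta$ by $\beta/4$. ∎

The larger class is thus ahead after one round, but never closes more than $10/(N+10)$ of the gap. Two integer variables are necessary for this. With only one, $\mathrm{MIR}(C)=C_I$ and all rules coincide.

## 3 Controlling basis sequences

Our general instance is assembled from small programs on disjoint sets of variables, which we call *blocks*. We need a block whose bounds follow a given sequence, a way to stop a block from making progress, and a way to join blocks.

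### 3.1 Prescribing the bounds of one block

Let $2\ge\lambda_0>\lambda_1>\dots>\lambda_L\ge0$ be rational, with $L\ge 1$. For a rational $\theta\in(0,1)$, put $z_k=1-\theta^{k+1}$ for $k<L$, and put $z_L=1$. Let $\mu_k=\lambda_k/z_k$. For $k<L$, let $E_k$ be the affine function with $E_k(z_k)=\lambda_k$ and $E_k(1)=\mu_{k+1}$.

For all sufficiently small $\theta$,

$$\mu_{k+1}<\lambda_k\quad(k<L),\qquad\qquad E_l(z_k)>\lambda_k\quad(k<l<L). \tag{9}$$

Indeed, as $\theta\to0$ we have $\mu_{k+1}\to\lambda_{k+1}$ and
$$E_l(z_k)=\lambda_l+(\lambda_l-\mu_{l+1})(\theta^{k-l}-1)\to\infty.$$

Fix such a $\theta$. The *ladder* with values $\lambda_0,\dots,\lambda_L$ has a binary variable $z$, a continuous variable $y$, and the constraints
$$y\ge-1,\qquad y\le\mu_0z,\qquad y\le E_k(z)\quad(k<L).$$

**Lemma 6** *Suppose that $y$ is maximized over the ladder. Under every rule, round $k\le L$ adds only the cut $y\le\mu_kz$. The bound after $k\ge0$ rounds is $\lambda_{\min\{k,L\}}$. The integer optimum is $\lambda_L$, and $(z,y)=(0,0)$ is feasible.*

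**Proof.** By (9), each $E_k$ is decreasing and $\mu_0>\dots>\mu_L$. Suppose that the first $k<L$ cuts are as claimed. The constraints $y\le\mu_kz$ and $y\le E_k(z)$ define a cone on which $y$ is maximized only at $(z_k,\lambda_k)$.

All other constraints are slack at this point. For $E_l$ with $l>k$, this is (9). For $l<k$, we have $\mu_lz_k>\lambda_k$ and $E_l(z_k)>\mu_{l+1}\ge\mu_k>\lambda_k$.

The optimal basis is therefore unique. By Lemma 2, its MIR cut describes its corner polyhedron, so every rule adds exactly this cut. The cut passes through the points $(0,0)$ and $(1,\mu_{k+1})$ on the two edges of the cone, so it is $y\le\mu_{k+1}z$.

Finally, $(0,0)$ and $(1,\lambda_L)$ satisfy all constraints, and the cut of round $L$ implies $y\le\lambda_L$. ∎

### 3.2 Holding a block in place

Consider a block whose variables $x$ lie in a given box. A *clamp* consists of:

- new variables $\xi$ with integral lower bounds $\xi\ge\xi^0$;
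- constraints that bound $\xi$ from above, and are slack whenever $\xi=\xi^0$ and $x$ is in the box;
- a linear function $\omega(\xi)$.

Let $\gamma(\xi)=-\sum_i(\xi_i-\xi_i^0)$. If a positive multiple of $\gamma$ is added to an objective in $x$, then every optimal basis consists of an optimal basis of the original block and the bounds $\xi\ge\xi^0$. By (L1), rounds proceed as if the clamp were absent.

We now construct two clamps for which maximizing $\omega$ holds $x$ at or near a chosen rational point $x^*$ of the box.

**Lemma 7** *Suppose that no integer variable has fractional part $0$ or $1/2$ at $x^*$. There is a clamp, depending only on $x^*$ and the box, with the following property.*

*Assume that the cuts added so far involve only $x$, and that $x^*$ strictly satisfies these cuts and the constraints of the original block. If $\omega$ is maximized from then on under a single-row rule, every optimal solution has $x=x^*$. The optimal value after $k$ such rounds is a rational number depending only on $x^*$ and $k$.*

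**Proof.** For each integer variable $x_i$, let $p_i$ be whichever of $x_i-\lfloor x_i^*\rfloor$ and $\lceil x_i^*\rceil-x_i$ has a value $f_i\in(1/2,1)$ at $x^*$. Add an integer variable $q_i$ and a continuous variable $t_i$ with
$$t_i\le p_i,\qquad t_i\le q_i,\qquad p_i+q_i\le2f_i.$$
For each continuous variable $x_i$, add a continuous variable $t_i$ with
$$t_i\le x_i-x_i^*,\qquad t_i\le x_i^*-x_i.$$
The lower bounds are $q_i\ge-B$ and $t_i\ge-2B$ for a sufficiently large integer $B$. Let $\omega=\sum_it_i$.

We claim that after $k$ rounds the new cuts are $t_i\le(2f_i-1)^lp_i$ and $t_i\le(2f_i-1)^lq_i$, for all integer variables $x_i$ and $1\le l\le k$. Assume this for $k$. Subject to these cuts and the constraints of the clamp, $\omega$ has a unique maximizer. It has $x=x^*$ and $q_i=f_i$, and its value is $\sum_if_i(2f_i-1)^k$.

All other constraints are slack at this point. The basis therefore consists of two constraints for each continuous $x_i$, and three constraints as in Lemma 3 for each integer $x_i$. Lemma 3 gives the claim for $k+1$. ∎

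The rule $\mathrm{Cor}$ would derive $t_i\le0$ from this clamp at once. For general rules we use layers of constraints, arranged so that at most one new layer can enter the basis in each round.

**Lemma 8** *Let $U$ be a neighborhood of $x^*$, and let $K\ge1$. There is a clamp with one variable, depending only on $x^*$, $U$, $K$ and the box, with the following property.*

*Assume that the cuts added so far involve only $x$, and that all points of $U$ strictly satisfy these cuts and the constraints of the original block. If $\omega$ is maximized from then on under any rule, every optimal solution of the next $K$ linear programs has $x\in U$.*

**Proof.** Choose a rational $\delta\in(0,1)$ such that $\|x-x^*\|_\infty\le(K+1)\delta$ implies $x\in U$, and let $\eta=2/\delta$. Add a continuous variable $t\ge-B$, with $B>\eta^K$ a sufficiently large integer, and let $\omega=t$. For $k=1,\dots,K$, *layer $k$* is the system of linear inequalities
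$$t\le\eta^k\big(k\delta-\|x-x^*\|_\infty\big).$$

Let $F_k$ be the set of all mixed integer points $(x,t)$ that satisfy layers $1,\dots,k$, with no other constraints imposed. Rounding coordinates up and down expresses $x^*$ as a convex combination of mixed integer points within distance 1 of it. Hence $(x^*,-\eta^k)\in\operatorname{conv}F_k$ for $0\le k\le K$.

We show by induction that, when the $k$th linear program is solved, all cuts derived under the objective $\omega$ are valid for $F_{k-1}$. For $k=1$ there are no such cuts.

Assume the statement for some $k\le K$. Then $(x^*,-\eta^{k-1})$ is feasible, so every optimal solution has $t\ge-\eta^{k-1}$. Layer $k$ gives
$$\|x-x^*\|_\infty\le k\delta+1/\eta=(k+\tfrac12)\delta.$$
Thus $x\in U$. The original constraints, the old cuts and the bound on $t$ are slack. For $l>k$, the number $l\delta-\|x-x^*\|_\infty$ is positive and exceeds $k\delta-\|x-x^*\|_\infty$, so layer $l$ is slack too.

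The basis therefore consists of inequalities valid for $F_k$. Its corner polyhedron contains $F_k$, so the new cuts are valid for $F_k$. ∎

### 3.3 Joining blocks

Let $X$ be the product of the current relaxations of several blocks. Consider the problem of maximizing a new continuous variable $h\ge-1$, subject to $x\in X$ and finitely many constraints $h\le\ell(x)$. We call these affine functions $\ell$ the *pieces*.

**Lemma 9** *Suppose that at every maximizer of a piece $\ell$ over $X$, its value exceeds $-1$ and is smaller than that of every other piece. Then the LP bound is $\max_X\ell$. A round of any rule consists of one round of that rule in each block, with the part of $\ell$ in that block as the objective.*

**Proof.** The optimal solutions are the points $(x,\ell(x))$ with $x$ maximizing $\ell$ over $X$. At each of them, $h\le\ell(x)$ is the only tight constraint that contains $h$. An optimal basis therefore consists of this constraint, with multiplier 1, and an optimal basis of each block. Now apply (L2) and (L1). ∎

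## 4 Prescribing the gap closed

Call an $m\times K$ table $(g_{jk})$ of rational numbers in $(0,1]$ *admissible* if its first column is strictly increasing, and each row increases strictly except that it stays at 1 once it gets there. Admissible tables are dense among the tables in $[0,1]^{m\times K}$ that satisfy (3).

**Theorem 10** *Let $R_1\prec\dots\prec R_m$ be rules, let $(g_{jk})$ be an admissible $m\times K$ table, and let $\epsilon>0$. There is a mixed integer program whose number of variables depends only on the rules, and whose LP relaxation has a unique optimal basis, with the following properties. They hold for every $j$ and every choice of optimal bases in the later rounds.*

*a. For $k\le K$, the fraction of the gap closed by $k$ rounds of $R_j$ is within $\epsilon$ of $g_{jk}$. It equals 1 if $g_{jk}=1$.*

*b. If all the rules are single-row, this fraction equals $g_{jk}$ for $k\le K$, and is at most $g_{jK}+\epsilon$ for all $k>K$.*

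The construction gives each rule its own ladder. The outcome of the first round determines which piece is tight afterwards. That piece drives one ladder and holds the others in place.

**Proof.** Write $\bar g_{jk}=1-g_{jk}$. The program will have LP bound 1 and optimal value 0, so the target bound after $k$ rounds of $R_j$ is $\bar g_{jk}$.

*Switches.* For $i=2,\dots,m$, let $C_i$ and $r_i$ satisfy (4) for $R_{i-1}\prec R_i$. The polyhedron $R_{i-1}(C_i)$ is full-dimensional, so it has a rational interior point with $r_i>0$. We call this point the *holding point*, and scale $r_i$ so that $r_i>4$ there.

The block $\Sigma_i$ is the intersection of $C_i$ with a box with integral bounds. The box is large enough to contain in its interior the apex of $C_i$, the holding point, and a mixed integer point $x^i\in C_i$ with $r_i(x^i)=0$.

Let $e_i$ be the sum of the slacks of $C_i$. As $r_i$ is bounded above on $(C_i)_I$, its maximum over $C_i$ is attained at the apex. In particular, $r_i>4$ at the apex.

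*Ladders.* Let $\Lambda_0$ be a ladder with values $1,\ (1+\bar g_{11})/2,\ 0$. For $j\ge1$, let $\Lambda_j$ be a ladder with values $2,\bar g_{j1},\dots,\bar g_{jK}$, truncated after the first zero if there is one. These values will be perturbed slightly below.

Let $y_j$ be the continuous variable of $\Lambda_j$. Choose a rational holding point in the interior of the relaxation of $\Lambda_j$ that remains after its first cut. For $j<m$ we require $y_j>\bar g_{j+1,1}$ at this point. This is possible because the second value of $\Lambda_j$ exceeds $\bar g_{j+1,1}$.

*Clamps.* All conditions on the holding points are open, so we may assume that no integer variable has fractional part 0 or 1/2 at them. Give each holding point a compact neighborhood on which its interiority condition, and the strict inequality on $r_i$ or $y_j$, still hold.

Attach a clamp to every block, using Lemma 7 if all the rules are single-row and Lemma 8 otherwise. For the ladders, use the box $[0,1]\times[-1,2]$. From now on we regard $x^i$ as a point of the clamped block, with $\xi=\xi^0$.

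*The program.* Define affine functions
$$w_0=\kappa+\sum_{i=1}^my_i-\sum_{i=2}^me_i+\sum_{i=0}^m\gamma(\Lambda_i)+\sum_{i=2}^m\gamma(\Sigma_i),$$
$$w_j=\kappa+\gamma(\Lambda_j)+\sum_{i\ne j}\omega(\Lambda_i)+\sum_{i>j}\omega(\Sigma_i)\qquad(j=1,\dots,m).$$
Here the argument of $\gamma$ or $\omega$ names the block whose clamp is meant. Choose integers $\kappa$ and $W$ so that $0\le w_j\le W$ for all $j$, at all points that lie in the boxes and satisfy the constraints of the clamps.

For a small rational $\sigma>0$, join the blocks as in Section 3.3, with the pieces

$$\ell_j=y_j+\sum_{i=2}^jr_i+\sigma w_j,\qquad \ell_j'=2y_j+\sum_{i=2}^jr_i\qquad(j=0,\dots,m). \tag{10}$$

The number of variables does not depend on the table, on $K$ or on $\epsilon$.

*The perturbation.* Replace the first value of $\Lambda_0$ by $1-\sigma(\kappa+2m)$. Note that $\kappa+2m$ is a value of $w_0$, so it lies in $[0,W]$.

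In the single-row case we also perturb the other ladders. Let $w_{jk}\in[0,W]$ be the value of $w_j$ when $\gamma(\Lambda_j)=0$ and each $\omega$ in $w_j$ has the value given by Lemma 7 after $k-1$ rounds. This number depends only on the holding points and $k$. Replace each positive value $\bar g_{jk}$ of $\Lambda_j$ by $\bar g_{jk}-\sigma w_{jk}$.

The parameters $\theta$, the holding points, the clamps and $W$ are already fixed. We can therefore choose $\sigma$ so small that:

1. the ladder values are still strictly decreasing and satisfy (9);
2. the neighborhood chosen for each ladder is still interior to its relaxation after the first cut;
3. $\sigma W$ is less than $\epsilon$, less than $1/2$, and less than half of every positive $\bar g_{jk}$;
4. $y_j>\bar g_{j+1,1}+\sigma W$ on the neighborhood chosen for $\Lambda_j$, for each $j<m$.

*The optimal value.* Every mixed integer solution has $h\le\ell_0'=2y_0\le0$. Conversely, put each ladder at $(0,0)$, each switch at $x^i$ and each clamp at $\xi^0$. All pieces are then non-negative. Hence the optimal value is 0.

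*The first round.* The piece $\ell_0$ has a unique maximizer over the product of the blocks. It puts every ladder at its highest vertex, every switch at its apex and every clamp at $\xi^0$. At this point $\ell_0=1$, $\ell_0'>1$, and all other pieces are at least 2.

By Lemma 9 the LP bound is 1. The optimal basis is unique, since it is unique in each block. A round of $R_j$ adds the first cut of every ladder and the cuts defining $R_j(C_i)$ for every $i$. None of these cuts involves a clamp variable.

*The later rounds.* Fix $j$, and put $\bar g_{jk}=\bar g_{jK}$ for $k>K$. Let $k\ge1$, with $k\le K$ unless all the rules are single-row. Assume inductively that rounds $2,\dots,k$ acted on each block separately, with the objective given by $\ell_j$. Then every maximizer of $\ell_j$ over the current product of the blocks has the following properties.

- The clamp of $\Lambda_j$ is at $\xi^0$, and $y_j$ equals the bound of this ladder after $k$ rounds, as given by Lemma 6.
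- For $2\le i\le j$ we have $r_i=0$. Indeed, $r_i\le0$ holds on $R_j(C_i)\subseteq R_i(C_i)$, and no valid cut removes $x^i$.
- Every ladder other than $\Lambda_j$, and every switch $\Sigma_i$ with $i>j$, lies in the neighborhood of its holding point. This follows from Lemma 7 or 8. For the switches we use the inclusion $R_{i-1}(C_i)\subseteq R_j(C_i)$.

If $\bar g_{jk}=0$, the cuts imply $\ell_j'\le0$. The gap is then closed, and it stays closed in all later rounds.

Suppose that $\bar g_{jk}>0$. At each maximizer we have $0<\ell_j\le\bar g_{j1}+\sigma W<2$, and the other pieces are strictly larger:

- For $i<j$, condition 4 gives $y_i>\bar g_{i+1,1}+\sigma W\ge\bar g_{j1}+\sigma W$. Both $\ell_i$ and $\ell_i'$ are at least $y_i$.
- For $i>j$, we have $y_i\ge-1$ and $r_i>4$, and the other terms in (10) are non-negative. So $\ell_i$ and $\ell_i'$ exceed 2.
- Finally, $\ell_j'-\ell_j=y_j-\sigma w_j\ge\bar g_{jk}-2\sigma W>0$.

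Lemma 9 now shows that round $k+1$ also acts on each block separately with the objective given by $\ell_j$, which continues the induction. It also shows that the bound after $k$ rounds is $y_j+\sigma w_j$.

In the general case $y_j=\bar g_{jk}$ and $0\le\sigma w_j<\epsilon$, which proves (a).

In the single-row case, for $k\le K$ we have $y_j=\bar g_{jk}-\sigma w_{jk}$ and $w_j=w_{jk}$, so the bound is exactly $\bar g_{jk}$. For $k>K$ it is at least $y_j\ge\bar g_{jK}-\sigma W>\bar g_{jK}-\epsilon$. This proves (b), and with it (a) in this case. ∎

## 5 Two-step MIR cuts and list cuts

By Lemma 4, the theorem applies to any finite collection of the rules in Example 1. We record three consequences.

**Corollary 11** *Let $\epsilon>0$ and $d,K\ge2$. Each of the following occurs for some mixed integer program.*

*a. One round of $T_2$ closes the whole gap, while no number of rounds of MIR cuts closes more than an $\epsilon$ fraction.*

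*b. Two rounds of MIR cuts close the whole gap, while $K$ rounds that each add the entire corner polyhedron close at most an $\epsilon$ fraction.*

*c. After every round from the second on, the rules $T_1,\dots,T_d,G$ are ranked in one fixed, arbitrarily prescribed order.*

**Proof.** For (a), use a table with one column, with $g_{11}$ small and $g_{21}=1$. For (b), use the chain $\mathrm{MIR}\prec\mathrm{Cor}$, with $g_{1k}=1$ for $k\ge2$ and all other entries small. For (c), use a small first column and a second column in the prescribed order. In each case apply Theorem 10 with a sufficiently small tolerance. ∎

Part (a) holds even though a two-step MIR cut can be derived by two applications of MIR [5]. The optimal bases need never lead to the second application.

To remove the effect of basis sequences, Dash, Günlük and Goycoolea [6, Section 3.6] introduced *list cuts*. They run $k$ rounds of MIR cuts and only then add two-step MIR cuts from the stored tableau rows. If all the cuts of $T_d$ from all these rows are used, the result is at least as good as $k$ rounds of MIR cuts, and at least as good as one round of $T_d$. No more can be guaranteed, however well the later rounds of $T_d$ perform.

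**Corollary 12** *Let $m=2$, $R_1=\mathrm{MIR}$ and $R_2=T_d$ with $d\ge2$. The program in Theorem 10 can be chosen so that the following also holds for every $k\ge1$. Adding all group cuts of all rows used in $k$ rounds of MIR cuts closes at most a fraction*
$$\max\{g_{1,\min\{k,K\}},\ g_{21}\}+\epsilon$$
*of the gap.*

**Proof.** There is nothing to prove when the maximum is 1, so assume that it is smaller. Choose the holding point of $\Lambda_2$ with $y_2>\max\{0,\bar g_{21}-\epsilon\}$.

Under MIR cuts, every fractional row outside the block $\Sigma_2$ has only continuous nonbasic variables. By Lemma 2, the additional cuts affect only that block.

Take an optimal solution after $k$ rounds, and move the block $\Sigma_2$ to $x^2$. All cuts are then satisfied, and $r_2=0$. The values $y_0,y_1,y_2$ are positive, so every piece is at least
$$\min\{y_0,y_1,y_2\}\ \ge\ \min\{\bar g_{1,\min\{k,K\}},\ \bar g_{21}\}-\epsilon.$$
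The LP bound is at least this number. ∎

These are worst-case results in exact arithmetic, and they do not contradict the average gains reported in [6]. Our instances have a continuous objective variable. We do not know whether Theorem 10(a) holds for pure integer programs when cuts from the objective row are also used.
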